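# Five Points Determine a Partial Observability Probit: Global Identification in Difference-in-Differences with a Misclassified Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment is under-reported, the average treatment effect on the treated (ATT) in a difference-in-differences (DID) design can be estimated using a partial observability probit and an exclusion restriction. We ask what that restriction buys, and how much variation is needed with and without it. We prove that two distinct partial observability probit curves meet at most four times. Consequently, five values of one relevant regressor identify the probit globally, up to the labels of its two equations, while four values never do. In the linear DID model, a suitable continuous covariate then identifies the ATT with no excluded variable. An excluded variable lowers the requirement to four values and allows covariates to enter in an unrestricted way. Three values suffice if misclassification is differential. If it is not, three values confine the effect to an explicit interval.

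## 1 Introduction

Surveys often fail to record participation in social programs, and the people they miss are not a random subset of participants. In a DID design this places treated units in the control group and can break parallel trends. Negi and Negi (2022, 2025; NN hereafter), building on Nguimkeu et al. (2019), correct for the problem in two steps. They first fit the partial observability probit (POP) of Poirier (1980), in which treatment is recorded only if it is both received and reported. They then regress the change in the outcome on the fitted probability of true treatment. For identification they use a variable that affects reporting alone, and they appeal to Poirier's local conditions.

This paper asks what that variable contributes. It never enters NN's second step, so it matters to the estimator only through the probit. There, local identification is not enough. A distant parameter value with the same fit would give different treatment probabilities and, in general, a different ATT. We therefore need to know exactly when the POP is globally identified, including on the finite supports common in surveys.

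Along a single regressor the POP has five parameters. We show that it behaves like the family of conics: two distinct members have at most four points in common. The count of parameters is thus the exact condition for global identification. This holds for every placement of the support points and every nonconstant curve.

| Setting | Object identified | Values needed |
|---|---|---|
| No exclusion restriction | POP parameters, up to labels | 5 |
| Exclusion restriction | POP parameters | 4 |
| Exclusion restriction, non-differential misclassification | Nonzero ATT, from conditional means | 4 |
| Exclusion restriction, differential misclassification | ATT, from conditional means | 3 |

Each entry is both necessary and sufficient.

There are three contributions. The first is the crossing theorem, together with an exact description of when the POP information matrix is singular. The second is to show that NN's linear model needs no exclusion restriction, and to give primitive conditions under which their estimator is consistent and asymptotically normal. The third is to find what an excluded variable does deliver, namely identification within each covariate cell. The last row of the table shows that endogenous misreporting, which adds to the bias of the usual DID estimand, reduces the variation needed to correct it.

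Section 2 reviews earlier work and Section 3 sets out the model. Section 4 states the crossing theorem. Sections 5 and 6 apply it without and with an excluded variable. Section 7 gives an illustration and Section 8 concludes. Proofs are in the Appendix.

## 2 Related Literature

Poirier (1980) introduced the POP, studied local identification through the information matrix, and noted that the two equations can be interchanged. Meng and Schmidt (1985) study the cost of partial observability, and Poirier (2014) adds further equations. Global results for neighboring models use more information. Han and Vytlacil (2017) observe both binary outcomes. Lee and Salanié (2018) treat double hurdle models with continuous instruments specific to each hurdle. Dolgikh and Potanin (2026) dispense with exclusion restrictions in sequential probits, where the stage at which a unit drops out is observed, and they require continuous regressors. We know of no global result for the POP on a finite support.

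The closest mathematical results concern competing risks. When both slopes are positive, a POP curve is the distribution function of the maximum of a bivariate normal pair. Basu and Ghosh (1978) and Gilliland and Hannan (1980) show that this whole function determines the pair's law up to order; see Mukherjea (2010) for a survey. Our theorem replaces the whole function by any five of its values, and allows slopes that vanish or have opposite signs.

Our proof removes Gaussian noise until a curve degenerates. We take this idea from Kalai et al. (2010), who use it to count the zeros of Gaussian mixtures. We combine it with the classical rule of signs (Karlin, 1968) and the inequality of Ehrhard (1983).

For DID, Denteh and Kédagni (2022) bound the ATT without a parametric model of misreporting. We keep NN's probit and ask how much it determines.

## 3 DID with One-Sided Misclassification

Let $D^*$ be true treatment, $D$ recorded treatment, and $\Delta Y=Y_1-Y_0$. Let $X$ be the covariates and $R=(1,X)$. The vector $Z$ contains $R$ and any excluded variables. Write

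$$\Delta Y=m(X)+\tau(X)D^*+\Delta\xi, \tag{1}$$

where $m(X)$ is the trend without treatment and $\tau(X)$ is the conditional ATT.

**Assumption 1 (One-sided misclassification).** $D=D^*S$, where $D^*=1\{h+U\ge0\}$ and $S=1\{k+V\ge0\}$, with indices $h=R\gamma$ and $k=Z\alpha$. Given $Z$, the pair $(U,V)$ is standard bivariate normal with correlation $\rho\in(-1,1)$.

**Assumption 2 (Parallel trends in $D^*$).** $E[\Delta\xi\mid Z,U,V]=\psi\,(V-\rho U)/(1-\rho^2)$.

Assumption 2 gives $E[\Delta\xi\mid Z,D^*]=0$, and misclassification is *differential* when $\psi\neq0$. It follows from NN's trivariate normality assumption, with $\psi$ equal to their $\sigma\psi_v$. Unlike that assumption, it does not require a normal outcome error.

Let $F=\Phi_2(h,k;\rho)$, where $\Phi_2$ is the standard bivariate normal distribution function and $\phi_2$ is its density. Write $F_h,F_k$ for the partial derivatives. Since $(v-\rho u)\phi_2/(1-\rho^2)=-\partial\phi_2/\partial v$, we have

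$$P(D=1\mid Z)=F, \tag{2}$$

$$E[\Delta Y\mid Z]=m(X)+\tau(X)\Phi(h), \tag{3}$$

$$E[\Delta Y\mid D=1,Z]=m(X)+\tau(X)+\psi F_k/F. \tag{4}$$

The target is $\mathrm{ATT}=E[\tau(X)\Phi(h)]/E[\Phi(h)]$. Our identification results use only (2)–(4) and the law of $Z$.

**Repeated cross sections.** If the law of $(Z,D)$ is stable over time, the left sides of (3) and (4) are differences of cross-sectional means. The identification results therefore cover this case too.

## 4 Global Identification of the Partial Observability Probit

For $\vartheta=(a_1,b_1,a_2,b_2,\rho)$ with $|\rho|<1$, define the *POP curve*

$$F_\vartheta(z)=\Phi_2(a_1+b_1z,\;a_2+b_2z;\;\rho),\qquad z\in\mathbb R.$$

The *swap* of $\vartheta$ is $(a_2,b_2,a_1,b_1,\rho)$, which gives the same curve. The restriction $b_1=0$ excludes $z$ from the treatment equation.

**Theorem 1 (Crossings).** *Let $(b_1,b_2)\ne(0,0)$, and let $\tilde\vartheta$ be neither $\vartheta$ nor its swap. Counted with multiplicity, the real zeros of $F_\vartheta-F_{\tilde\vartheta}$ number*

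1. *at most four;*
2. *at most three if $b_1=\tilde b_1=0$;*
3. *at most two if $b_1=\tilde b_1=0$ and $a_1=\tilde a_1$.*

**Corollary 1 (Exact order condition).** *Fix any $\vartheta$ with $(b_1,b_2)\neq(0,0)$. The values of $F_\vartheta$ at any five points determine $\vartheta$ up to the swap. Its values at four points do not, even locally. In the model with $b_1=0$, any four points determine $\vartheta$ and three points never do.*

### 4.1 Why Four Crossings?

Smoothing a POP curve with a Gaussian kernel gives another POP curve, and smoothing never creates crossings. We may therefore undo the smoothing until one of the two curves has correlation $\pm1$.

At correlation $+1$, that curve is the minimum of two straight lines on the probit scale. By Ehrhard's inequality the other curve is concave on this scale, so it crosses each line at most twice. At correlation $-1$, the degenerate curve is the positive part of a sum of two probit curves minus one. This case requires a second round of the same operation and a separate count for sums of four probit curves.

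## 5 DID without an Exclusion Restriction

We now take NN's specification, $m(X)=R\delta$ and $\tau(X)=R\theta$. Write $Z=(1,X_1,W)$, where the covariate $X_1$ has coefficients $\gamma_1$ and $\alpha_1$ in the two indices. The case $Z=R$ is allowed.

**Assumption 3 (Five values of one covariate).** (a) There is a set $\mathcal W$, contained in no affine hyperplane, such that for each $w\in\mathcal W$ the line $\{W=w\}$ contains at least five support points of $(X_1,W)$. (b) The model imposes $\gamma_1\ne0$, and at the true parameter $\gamma_1\ne\alpha_1$.

If $X_1$ is the only regressor, part (a) just says that it takes five values.

**Theorem 2 (Identification of the ATT).** *Under Assumptions 1–3, $(\gamma,\alpha,\rho)$ is identified up to interchanging the two indices, and each labeling admits at most one value of the ATT. The ATT is point identified under any one of the following conditions:*

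1. *some variable excluded from $R$, possibly binary, has a nonzero coefficient in $\alpha$;*
2. *the sign of $\gamma_1-\alpha_1$ is known;*
3. *on each line in Assumption 3(a), the support has an accumulation point.*

Case 1 is a global version of NN's identification claim. It also shows that, under Assumption 3, their exclusion restriction is needed only to choose between two labelings. In case 3 the outcome data settle the ATT, and no exclusion or sign restriction is needed.

### 5.1 The Two-Step Estimator

NN's estimator computes $\hat\gamma$ by maximum likelihood from (2). It obtains $\hat\theta$ by regressing $\Delta Y$ on $R$ and $\Phi(R\hat\gamma)R$, and reports

$$\hat\tau=\frac{\sum_i\Phi(R_i\hat\gamma)R_i\hat\theta}{\sum_i\Phi(R_i\hat\gamma)}.$$

**Theorem 3 (Information and asymptotic normality).** *Let the regressors be bounded.*

1. *Suppose a single regressor takes at least five values. The POP information matrix is nonsingular if and only if*
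$$b_1\ne\rho b_2,\qquad b_2\neq\rho b_1,\qquad (a_1,b_1)\ne(a_2,b_2). \tag{5}$$
*In the model with $b_1=0\ne b_2$ and at least four values, it is nonsingular if and only if $\rho\ne0$.*

2. *Suppose Assumptions 1–3 hold, $\gamma_1\ne\rho\alpha_1$ and $\alpha_1\neq\rho\gamma_1$. Let the data be an i.i.d. panel with $E[\Delta Y^2]<\infty$. Let the likelihood be maximized over a compact set that has the true value in its interior and omits its swap. Then $\hat\tau$ is consistent and $\sqrt N(\hat\tau-\mathrm{ATT})$ is asymptotically normal.*

## 6 What Does the Exclusion Restriction Buy?

Theorem 2 relies on linearity in the covariates. An excluded variable with a few values removes this reliance.

**Assumption 4 (Unrestricted covariates).** $Z=(R,Z_0)$ with $Z_0$ scalar. The indices are $h=h(X)$ and $k=a(X)+b(X)Z_0$, with $b(X)\ne0$. All of $h,a,b,\rho,\psi,m,\tau$ are unrestricted functions of $X$.

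Fix a value of $X$ and drop it from the notation. Let $Z_0$ take the values $z_1<\dots<z_K$, and write $F_j=P(D=1\mid Z_0=z_j)$. Reversing the sign of $Z_0$ if necessary, the $F_j$ are increasing. Put $p=\Phi(h)$, $\mu=m+\tau$ and $\bar y=E[\Delta Y\mid X]$. Then (3) becomes

$$\tau=\frac{\mu-\bar y}{1-p}. \tag{6}$$

Identifying $(p,\tau)$ in almost every cell identifies the ATT.

**Theorem 4 (Values of the excluded variable).** *Suppose Assumptions 1 and 2 hold with the indices of Assumption 4.*

1. *If $K\ge4$, then $(p,\tau)$ is identified.*
2. *If $K=3$ and $\psi\ne0$, then $(p,\tau)$ is identified.*
3. *If $K=3$ and $\psi=0$, then $\mu$ is identified. There is a unique $\bar p\in(F_3,1)$ for which the three points $(z_j,\Phi^{-1}(\bar p-F_j))$ are collinear. The values of $(p,\tau)$ compatible with (2)–(4) are exactly*
$$\Big(p',\ \frac{\mu-\bar y}{1-p'}\Big),\qquad F_3<p'<\bar p.$$
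*Those with $p'\le p$ are compatible with the entire distribution of the data, so $\tau$ is not identified unless it is zero.*
4. *If $K=2$, then (2)–(4) do not identify $\tau$ unless $\tau=\psi=0$.*

The data reveal whether case 2 or case 3 applies, because $\psi=0$ exactly when $E[\Delta Y\mid D=1,Z_0]$ is constant. Under differential misclassification, this conditional mean carries information about the slope of $F$ at each support point. That information replaces the fourth point.

## 7 Illustration

Suppose a survey makes 0, 1 or 2 randomly assigned follow-up attempts to record participation. The recorded participation rates are $0.20$, $0.30$ and $0.35$. Without the probit structure, the true rate could lie anywhere between $0.35$ and $1$. The multiplier $1/(1-p)$ in (6) would then be unbounded.

If misclassification is differential, Theorem 4 gives a single value of $\tau$. If it is not, we compute the second difference of $\Phi^{-1}(p'-F_j)$. It is about $-0.016$ at $p'=0.375$ and $0.014$ at $p'=0.380$, so $\bar p$ lies between these two values. The multiplier is therefore between $1.53$ and $1.62$. A fourth survey arm would determine it.

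In NN's study of India's Public Distribution System, the excluded variables are dummies and the covariates include log consumption and log land. Theorem 2 is the relevant result for a design of that kind.

## 8 Conclusion

Along a single regressor, the partial observability probit is globally identified, up to labels, exactly when there are as many support points as parameters. In DID with one-sided misclassification, an exclusion restriction fixes the labels, saves one support point, and frees the covariates from functional form. Differential misclassification saves one more point.

These results depend on joint normality of $(U,V)$ and on an index that is linear in the regressor being varied. They do not promise precise estimates, particularly near the singular parameters of Theorem 3. The negative statements in Theorem 4 are made under Assumption 2, and stronger restrictions on the outcome distribution could overturn them.

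## References

Basu, A. P. and J. K. Ghosh (1978): "Identifiability of the multinormal and other distributions under competing risks model," *Journal of Multivariate Analysis*, 8, 413–429.

Denteh, A. and D. Kédagni (2022): "Misclassification in difference-in-differences models," arXiv:2207.11890, revised 2026.

Dolgikh, S. and B. Potanin (2026): "Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions," arXiv:2612.27537.

Ehrhard, A. (1983): "Symétrisation dans l'espace de Gauss," *Mathematica Scandinavica*, 53, 281–301.

Gilliland, D. C. and J. Hannan (1980): "Identification of the ordered bivariate normal distribution by minimum variate," *Journal of the American Statistical Association*, 75, 651–654.

Han, S. and E. Vytlacil (2017): "Identification in a generalization of bivariate probit models with dummy endogenous regressors," *Journal of Econometrics*, 199, 63–73.

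Kalai, A. T., A. Moitra, and G. Valiant (2010): "Efficiently learning mixtures of two Gaussians," *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 553–562.

Karlin, S. (1968): *Total Positivity*, Vol. I, Stanford University Press.

Lee, S. and B. Salanié (2018): "Identifying effects of multivalued treatments," *Econometrica*, 86, 1939–1963.

Meng, C.-L. and P. Schmidt (1985): "On the cost of partial observability in the bivariate probit model," *International Economic Review*, 26, 71–85.

Mukherjea, A. (2010): "Identifiability of the multivariate normal by the maximum and the minimum," *Surveys in Mathematics and its Applications*, 5, 311–320.

Negi, A. and D. S. Negi (2022): "Difference-in-differences with a misclassified treatment," arXiv:2208.02412. Published version (2025): *Journal of Applied Econometrics*.

Newey, W. K. and D. McFadden (1994): "Large sample estimation and hypothesis testing," in *Handbook of Econometrics*, Vol. 4, 2111–2245.

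Nguimkeu, P., A. Denteh, and R. Tchernis (2019): "On the estimation of treatment effects with endogenous misreporting," *Journal of Econometrics*, 208, 487–506.

Poirier, D. J. (1980): "Partial observability in bivariate probit models," *Journal of Econometrics*, 12, 209–217.

Poirier, D. J. (2014): "Identification in multivariate partial observability probit," *International Journal of Mathematical Modelling and Numerical Optimisation*, 5(1/2).

## Appendix

## A Proofs

A *probit curve* is a function $\Phi(\ell)$ with $\ell$ affine, possibly constant. A *step* is the indicator of a closed half-line. Intervals may be empty or unbounded.

Let $\mathrm{sc}(g)$ be the supremum of those $n$ for which $g$ has strictly alternating signs at some points $z_0<\dots<z_n$. For analytic $g$, let $\mathrm{nz}(g)$ be the number of real zeros counted with multiplicity. We use two elementary facts.

- **(F1)** An upper bound on $\mathrm{sc}$ is preserved under pointwise limits.
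- **(F2)** If $g\ge0$ on a union of two intervals and $g\le0$ elsewhere, or the reverse, then $\mathrm{sc}(g)\le4$.

Let $H_tg(z)=E\,g(z+\sqrt t\,\eta)$, where $\eta\sim N(0,1)$.

**Lemma A.1 (Rule of signs; Karlin, 1968).** *Let $g$ be piecewise continuous, of polynomial growth, and not zero almost everywhere. For $t>0$, $H_tg\not\equiv0$ and $\mathrm{nz}(H_tg)\le\mathrm{sc}(g)$.*

This is Laguerre's rule for the Laplace transform $\int e^{zs/t}e^{-s^2/2t}g(s)\,ds$, which is a positive multiple of $H_tg(z)$. In particular, $\mathrm{sc}(H_tg)\le\mathrm{sc}(g)$ for all $t\ge0$.

Let $\mathcal C$ be the class of functions $G(z)=P(\epsilon\le a+bz)$, where $a,b\in\mathbb R^2$ and $\epsilon\sim N(0,\Sigma)$, with $\Sigma\ne0$ possibly singular. If $\Sigma$ is nonsingular, rescaling shows that $G$ is a POP curve. Taking $\epsilon=(\eta,-\eta)$ shows that $(P_1+P_2-1)_+\in\mathcal C$ for any probit curves $P_1,P_2$.

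**Lemma A.2.** *For $G\in\mathcal C$, the set $\{G>0\}$ is an interval on which $\Phi^{-1}\circ G$ is concave. Hence $\{G>P\}$ is an interval for every probit curve or step $P$.*

*Proof.* Ehrhard's inequality states that, for standard Gaussian measure $\nu$, nonempty convex sets $A,B$ and $\lambda\in(0,1)$,

$$\Phi^{-1}\big(\nu(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\nu(A))+(1-\lambda)\Phi^{-1}(\nu(B)).$$

Now $G(z)=\nu(A_z)$ with $A_z=\{u:\Sigma^{1/2}u\le a+bz\}$. These sets are convex, and $\lambda A_z+(1-\lambda)A_{z'}\subset A_{\lambda z+(1-\lambda)z'}$. This proves concavity, and with it the claim for probit curves. For a step $1_J$, we have $\{G>1_J\}=\{G>0\}\setminus J$. ∎

**Rewinding.** On $\mathcal C$, the operator $H_t$ replaces $\Sigma$ by $\Sigma+tbb'$. Define the *age* of a POP curve as $T=1/(b'\Sigma^{-1}b)$, with $T=\infty$ if $b=0$. To *rewind* the curve by $t\le T$ is to replace $\Sigma$ by $\Sigma-tbb'$. For $t<T$ the result is a POP curve of age $T-t$.

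At $t=T<\infty$ we have $\Sigma-Tbb'=cc'$, where $c$ and $b$ are linearly independent because $\Sigma$ is nonsingular. We call the resulting function the *seed* and give it age zero. With $P_i(z)=P(c_i\eta\le a_i+b_iz)$, the seed equals

$$\min(P_1,P_2)\quad\text{if }c_1c_2\ge0,\qquad\qquad (P_1+P_2-1)_+\quad\text{if }c_1c_2<0. \tag{A.1}$$

Here $P_i$ is a step if $c_i=0$. Otherwise it is the probit curve with $\ell_i=(a_i+b_iz)/|c_i|$.

Similarly, a probit curve whose index has slope $\beta$ has age $1/\beta^2$. Rewinding it by less than its age gives a probit curve, and rewinding it by its age gives a step. Constants are unchanged.

**Lemma A.3.** *If $(b_1,b_2)\ne(0,0)$ and $F_\vartheta\equiv F_{\tilde\vartheta}$, then $\tilde\vartheta$ is $\vartheta$ or its swap.*

*Proof.* Since $b$ and $c$ are linearly independent, a seed has one of three forms, which cannot be confused with one another.

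- If $c_1c_2>0$, it is $\Phi(\min(\ell_1,\ell_2))$ with unequal slopes. It is positive, has a kink, and determines $\{\ell_1,\ell_2\}$.
- If $c_1c_2=0$, it is a step times a probit curve. It has a jump and determines both factors.
- If $c_1c_2<0$, then $\ell_1+\ell_2$ is nonconstant. The seed is continuous, zero on a half-line, and equal to $\Phi(\ell_1)+\Phi(\ell_2)-1>0$ on the complement. By analyticity it determines $\Phi(\ell_1)+\Phi(\ell_2)$ everywhere. Distinct normal densities are linearly independent and $\ell_1\neq-\ell_2$, so it determines $\{\ell_1,\ell_2\}$.

No seed agrees almost everywhere with an analytic function. Rewind both curves by the smaller age. By Lemma A.1 the results agree almost everywhere, so the ages are equal and the seeds agree.

The seed determines $(a,b,cc')$ up to a swap and a positive rescaling of each coordinate. The same then holds for $(a,b,\Sigma)$, since $\Sigma=cc'+Tbb'$. Unit variances fix the scales. ∎

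**Lemma A.4.** *For affine $\ell_1,\dots,\ell_4$, the function $g=\sum_{i=1}^4\Phi(\ell_i)-2$ is either identically zero or satisfies $\mathrm{nz}(g)\le3$.*

*Proof.* It suffices to show $\mathrm{sc}(g)\le3$ for all such $g$. The claim then follows by rewinding slightly and applying Lemma A.1. By (F1) we may assume that the slopes are nonzero and have distinct absolute values.

Rewind by the smallest age. After relabeling, and reflecting $z$ if necessary, we obtain

$$g_0=1_J+s-2,\qquad J=[z_0,\infty),\qquad s=\Phi(\ell_1)+\Phi(\ell_2)+\Phi(\ell_3),$$

with new affine functions $\ell_i$, and $\mathrm{sc}(g)\le\mathrm{sc}(g_0)$. By Lemma A.2, both

$$A=\{s<1\}=\{\Phi(-\ell_1)+\Phi(-\ell_2)-1>\Phi(\ell_3)\}$$

and

$$B=\{s>2\}=\{\Phi(\ell_1)+\Phi(\ell_2)-1>\Phi(-\ell_3)\}$$

are intervals. On $J$, the function $g_0$ is negative exactly on $A$. Off $J$, it is positive exactly on $B$. If $A\cap J$ or $B\setminus J$ is empty, the signs of $g_0$ form a subsequence of $(-,+,-,+)$, and we are done.

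Otherwise there are points $z_B<z_A$ with $z_B\in B$ and $z_A\in A$. For $i\ne j$, the sum $\ell_i+\ell_j$ is positive at $z_B$ and negative at $z_A$, so it has negative slope. Let $\ell_1$ have the largest slope. Then $\ell_2$ and $\ell_3$ have negative slopes.

As $z\to\infty$, for $j=2,3$ we have $\ell_j\to-\infty$ and $-\ell_1-\ell_j\to\infty$. Hence $\Phi(\ell_j)/\Phi(-\ell_1)\to0$, and $s<1$ eventually. So $A$ is unbounded above. The same argument as $z\to-\infty$ gives $\Phi(-\ell_j)/\Phi(\ell_1)\to0$, so $B$ is unbounded below.

The signs of $g_0$ therefore form a subsequence of $(+,-)$ off $J$, followed by a subsequence of $(+,-)$ on $J$. Again $\mathrm{sc}(g_0)\le3$. ∎

### Proof of Theorem 1

*Step 1: any two POP curves $F,G$ satisfy $\mathrm{sc}(F-G)\le4$.*

We may assume that $F$ has finite age, no greater than that of $G$. Rewind both by the age of $F$. This gives a seed $F_0$ and a function $G_0$ that is a POP curve or a seed. By Lemma A.1 it suffices to bound $\mathrm{sc}(F_0-G_0)$.

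If $F_0=\min(P_1,P_2)$, then

$$\{G_0>F_0\}=\{G_0>P_1\}\cup\{G_0>P_2\}.$$

This is a union of two intervals by Lemma A.2, and (F2) applies.

Otherwise $F_0=w_+$, where $w=P_1+P_2-1$ for probit curves $P_1,P_2$ that are not both constant. Since $G_0\ge0$, the function $w_+-G_0$ has the sign of $w-G_0$ wherever it is nonzero. Hence

$$\mathrm{sc}(F_0-G_0)\le\mathrm{sc}(w-G_0).$$

Now rewind $P_1$, $P_2$ and $G_0$ by the smallest of their ages, which is finite and may be zero. Call the results $P_1^\circ$, $P_2^\circ$ and $G^\circ$, and put $w^\circ=P_1^\circ+P_2^\circ-1$. By Lemma A.1 it suffices to bound $\mathrm{sc}(w^\circ-G^\circ)$. Either some $P_i^\circ$ is a step, or both are probit curves and $G^\circ$ is a seed. By (A.1) there are three cases.

(a) *One of the $P_i^\circ$ is a step*, say $P_1^\circ=1_J$. Off $J$ we have $w^\circ-G^\circ\le0$. On $J$ we have $w^\circ-G^\circ=P_2^\circ-G^\circ$. So the difference is nonpositive on $J^c\cup(J\cap\{G^\circ>P_2^\circ\})$ and nonnegative elsewhere. This set is a union of two intervals by Lemma A.2.

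(b) *Both $P_i^\circ$ are probit curves and $G^\circ=\min(Q_1,Q_2)$.* Since $Q_1,Q_2\ge0$,

$$\{w^\circ>G^\circ\}=\{w^\circ_+>Q_1\}\cup\{w^\circ_+>Q_2\}.$$

This is a union of two intervals, because $w^\circ_+\in\mathcal C$.

(c) *Both $P_i^\circ$ are probit curves and $G^\circ=(Q_1+Q_2-1)_+$.* Then

$$\{w^\circ>G^\circ\}=\{w^\circ>0\}\cap\{P_1^\circ+P_2^\circ-Q_1-Q_2>0\}.$$

The first set is an interval. Since $1-Q_i$ is a probit curve, Lemma A.4 applies to the function defining the second set. An analytic function whose positive set has three components has at least four zeros counted with multiplicity. So the second set, and hence the intersection, is a union of two intervals.

In each case (F2) completes the step.

*Step 2: if $b_1=\tilde b_1=0$, there are at most three sign changes, and at most two if also $a_1=\tilde a_1$.*

Both curves are monotone. Unless they are strictly monotone in the same direction, their difference is monotone and there is nothing to prove. After a reflection, let both be increasing.

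Suppose $F-G$ alternates in sign at five points, and name the curves so that $F<G$ at the last of them. Give the first index of $F$ a small positive slope. The five signs persist, while $F$ now tends to $1$ at $+\infty$ and $G$ tends to a limit below $1$. This produces five sign changes, contrary to Step 1.

Next let $a_1=\tilde a_1$, and suppose $F-G$ alternates in sign at four points, with $F<G$ at the last. Raise the intercept $a_1$ of $F$ slightly. The four signs persist, and now $F>G$ near $+\infty$. This produces four sign changes, contrary to the previous paragraph.

*Step 3: from sign changes to zeros.*

By Lemma A.3, $F_\vartheta\not\equiv F_{\tilde\vartheta}$. Rewind both curves by some $t>0$ smaller than both ages. The results are distinct POP curves. When $b_1=0$, rewinding changes neither $\Sigma_{11}$ nor the first index, so the restrictions in parts 2 and 3 are preserved. Lemma A.1 turns the bounds of Steps 1 and 2 into the stated bounds on zeros. ∎

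### Proof of Corollary 1

Sufficiency is Theorem 1. For necessity, parameters modulo the swap have coordinates

$$\Big(a_1+a_2,\ b_1+b_2,\ \rho,\ \big[(a_1-a_2)+i(b_1-b_2)\big]^2\Big).$$

For nonconstant curves these range over an open subset of $\mathbb R^5$. Given four points, add a fifth. The map from these coordinates to the five values of the curve is continuous and injective. By invariance of domain it is open. We can therefore change the fifth value while keeping the other four fixed, within any neighborhood of $\vartheta$. The same argument in $\mathbb R^4$ covers the model with $b_1=0$. ∎

### Proof of Theorem 2

The right sides of (2)–(4) are continuous in the regressors. Observationally equivalent parameters therefore give the same values on the whole support.

On each line in Assumption 3(a), Theorem 1 determines $\rho$ and the unordered pair of indices. Their slopes $\gamma_1\ne\alpha_1$ do not depend on $w$, so the same labeling applies on every line. The intercepts are affine in $w$ and are determined on $\mathcal W$. This identifies $(\gamma,\alpha,\rho)$ up to one swap.

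Fix a labeling. On a line, $h$ is a nonconstant affine function of $X_1$. The difference between two candidates for (3) has the form

$$g(h)=A+Bh+(C+Eh)\Phi(h),\qquad g''(h)=\phi(h)\,(2E-Ch-Eh^2). \tag{A.2}$$

Five zeros of $g$ give three zeros of $g''$. This forces $C=E=0$, and then $A=B=0$. Varying the line identifies $(\delta,\theta)$, and hence the ATT. Conditions 1 and 2 each rule out the swap.

Under condition 3, suppose the swapped labeling is admissible, so that $\alpha_1\ne0$, and fits with coefficients $(\tilde\delta,\tilde\theta,\tilde\psi)$. By analyticity, (3) and (4) agree on the whole of each line. In particular,

$$R\delta+\Phi(h)R\theta=R\tilde\delta+\Phi(k)R\tilde\theta .$$

Differentiating twice gives $\phi(h)q=\phi(k)\tilde q$ for polynomials $q,\tilde q$. By (A.2), $q\equiv0$ exactly when $R\theta$ vanishes on the line, and likewise for $\tilde q$ and $R\tilde\theta$. If $\theta=0$, it follows that $\tilde\theta=0$, and both labelings give $\mathrm{ATT}=0$.

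If $\theta\ne0$, choose a line on which $R\theta\not\equiv0$. There $\phi(h)/\phi(k)$ is rational, so $(h-k)(h+k)$ is constant. Since $h-k$ is nonconstant, $k=-h$. Then $\Phi(k)=1-\Phi(h)$, and the last display gives $R\tilde\delta+R\tilde\theta=R\delta$ on the line. Equation (4) becomes

$$R\theta\cdot f=\tilde\psi F_h-\psi F_k,\qquad f(h)=\Phi_2(h,-h;\rho).$$

Here $F_h=\phi(h)\Phi(-sh)$ and $F_k=\phi(h)\Phi(sh)$, with $s=\sqrt{(1+\rho)/(1-\rho)}$. Thus $F_h+F_k=\phi$ and $F_h-F_k=f'$. It follows that

$$(A+Bh)f=c_1\phi+c_2f'$$

for constants with $(A,B)\ne(0,0)$.

The function $f$ is even and positive. Separating even and odd parts gives $Af=c_1\phi$ and $Bhf=c_2f'$. Whichever of $A,B$ is nonzero, $f$ has the form $Ce^{-\lambda h^2}$. But $f'\sim-\phi(h)$ and $f\to0$ as $h\to\infty$, so $f\sim\phi(h)/h$. This is a contradiction. ∎

### Proof of Theorem 3

*Part 1.* The information matrix is $E[\nabla F\,\nabla F'/\{F(1-F)\}]$. It is singular exactly when the derivative $\dot F$ in some nonzero parameter direction vanishes on the support. Put

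$$r=\sqrt{1-\rho^2},\qquad u=\frac{k-\rho h}{r},\qquad v=\frac{h-\rho k}{r},\qquad M=\frac{\Phi}{\phi}.$$

Then

$$\dot F=\phi_2(h,k;\rho)\,\big\{r\,(\dot a_1+\dot b_1z)M(u)+r\,(\dot a_2+\dot b_2z)M(v)+\dot\rho\big\}. \tag{A.3}$$

Condition (5) says that $u$ and $v$ are nonconstant and not identical. If it fails, (A.3) vanishes identically in some nonzero direction. In the model with $b_1=0\neq b_2$, condition (5) reduces to $\rho\ne0$. When $\rho=0$, the function $M(v)$ is constant, so a direction involving only $\dot a_2$ and $\dot\rho$ makes (A.3) vanish.

Now let (5) hold. We first show that $\dot F\equiv0$ forces the direction to be zero. We have

$$M(x)=\int_0^\infty e^{xs-s^2/2}\,ds,\qquad xM(x)=M'(x)-1.$$

So the expression in braces equals $AM(u)+BM'(u)+CM(v)+EM'(v)+L$, where $(A,B,C,E,L)$ is an invertible linear function of the direction. This is the Laplace transform in $z$ of a signed measure consisting of an atom $L$ at zero and two densities.

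If $u=u_0+u_1z$, the first density is

$$|u_1|^{-1}\,(A+Bs/u_1)\exp\!\big(u_0s/u_1-s^2/2u_1^2\big)\quad\text{on }\{s/u_1>0\},$$

and the second is analogous. If the slopes of $u$ and $v$ have opposite signs, the two supports are disjoint. If they have the same sign, the ratio of the two exponentials is not rational, because $u\not\equiv v$. In either case, uniqueness of Laplace transforms gives $A=B=C=E=L=0$.

It remains to count the zeros of a nonzero $\dot F$. Rewind all curves near $F_\vartheta$ by a fixed small $t>0$, which is a smooth map of the parameters. Parameter derivatives grow at most linearly in $z$, so we may differentiate under $H_t$. This gives $\dot F=H_tg$, where $g$ is a pointwise limit of scaled differences of POP curves.

By Theorem 1 and (F1), $\mathrm{sc}(g)\le4$, and $\mathrm{sc}(g)\le3$ in the model with $b_1=0$. By Lemma A.1, $\dot F$ cannot vanish at five points, or at four points in that model.

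*Part 2.* By Theorem 2, the expected log-likelihood has a unique maximizer on the compact set. Bounded regressors keep $F$ away from $0$ and $1$ there, so the first step is consistent (Newey and McFadden, 1994, Theorem 2.5).

Applying part 1 on each line of Assumption 3 shows that the information matrix is nonsingular. By (A.2), the second-step regressors have a nonsingular second moment matrix.

Stack the score, the normal equations, and the moment $\Phi(R\gamma)(R\theta-\mathrm{ATT})$. These moments are smooth, with mean zero and finite variance. Their expected Jacobian is block triangular with nonsingular diagonal blocks. The conclusion follows from the standard theory of two-step estimators (Newey and McFadden, 1994, Section 6). ∎

### Proof of Theorem 4

Within the cell, $F(z)=\Phi_2(h,a+bz;\rho)$, and every candidate parameter has $b>0$. By Lemma A.2, $\Phi^{-1}\circ F$ is concave. It is analytic, nonconstant and bounded above, so it is strictly concave.

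Since $\log\Phi$ is increasing and strictly concave, $\Lambda=F'/F$ is positive and strictly decreasing. Equation (4) reads

$$E[\Delta Y\mid D=1,Z_0=z_j]=\mu+(\psi/b)\,\Lambda(z_j). \tag{A.4}$$

Once $F$ is known, two values of $j$ determine $\mu$, and (6) gives $\tau$.

*Part 1.* Theorem 1 identifies the parameters of $F$.

*Part 2.* Suppose a different curve $\tilde F$ also fits. By Theorem 1, the points $z_1,z_2,z_3$ are the only zeros of $F-\tilde F$, and they are simple. Hence $F'-\tilde F'$ strictly alternates in sign at these points. Because $F=\tilde F$ there, so does $\Lambda-\tilde\Lambda$.

On the other hand, $\psi\neq0$, so (A.4) gives $\Lambda(z_j)=A+B\tilde\Lambda(z_j)$ for constants $A,B$. Then

$$\Lambda(z_j)-\tilde\Lambda(z_j)=A+(B-1)\tilde\Lambda(z_j)$$

is monotone in $j$ and cannot alternate in sign. So $\tilde F=F$.

*Part 3.* The left side of (A.4) is constant. Every candidate therefore has $\psi=0$ and the same $\mu$. It remains to find the treatment probabilities $p'$ compatible with $F_1,F_2,F_3$. Each must exceed $F_3$.

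For $p'\in(F_3,1]$, put $k_j=-\Phi^{-1}(p'-F_j)$ and $q=(\Phi^{-1})'$. Define

$$\chi(p')=\frac{k_3-k_2}{k_2-k_1}=\frac{\int_{F_2}^{F_3}q(p'-s)\,ds}{\int_{F_1}^{F_2}q(p'-s)\,ds},\qquad \chi_0=\frac{z_3-z_2}{z_2-z_1}.$$

The function $(\log q)'=\Phi^{-1}/\phi(\Phi^{-1})$ is strictly increasing. The logarithmic derivative of each integral is a weighted average of this function, and the numerator involves the smaller arguments. So $\chi$ is strictly decreasing.

We have $\chi\to\infty$ as $p'\downarrow F_3$. At $p'=1$ we have $k_j=\Phi^{-1}(F_j)$, so $\chi(1)<\chi_0$ by strict concavity. There is thus a unique $\bar p\in(F_3,1)$ with $\chi(\bar p)=\chi_0$.

Suppose a curve $\tilde F(z)=\Phi_2(h',a'+b'z;\rho')$ with $\Phi(h')=p'$ fits. Then

$$p'-\tilde F(z)=\Phi_2(h',-a'-b'z;-\rho').$$

This is strictly concave on the probit scale, by the argument that opens this proof. Hence $\chi(p')>\chi_0$, that is, $p'<\bar p$.

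Conversely, let $F_3<p'<\bar p$ and $h'=\Phi^{-1}(p')$. For $\rho'\in[-1,1]$, define $\kappa_j(\rho')$ by $\Phi_2(h',\kappa_j;\rho')=F_j$. These solutions are unique, increasing in $j$, and continuous in $\rho'$. At the endpoints,

$$\kappa_j(1)=\Phi^{-1}(F_j),\qquad \kappa_j(-1)=k_j.$$

The ratio $(\kappa_3-\kappa_2)/(\kappa_2-\kappa_1)$ is below $\chi_0$ at $\rho'=1$ and above it at $\rho'=-1$. So it equals $\chi_0$ at some $\rho'\in(-1,1)$. There the $\kappa_j$ are affine in $z_j$, and the curve fits. Setting $\tau'=(\mu-\bar y)/(1-p')$ and $m'=\mu-\tau'$ matches (3) and (4).

Finally, let $F_3<p'\le p$. Given $Z_0=z_j$, consider the groups $\{D=1\}$, $\{D^*=1,D=0\}$ and $\{D^*=0\}$. Their probabilities are $F_j$, $p-F_j$ and $1-p$. Their means of $\Delta Y$ are $\mu$, $\mu$ and $m$.

Relabel a random fraction $(p-p')/(p-F_j)$ of the second group as untreated, leaving all observed variables unchanged. The group probabilities become $F_j$, $p'-F_j$ and $1-p'$. The means become $\mu$, $\mu$ and $m'$, for every $j$.

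Now draw a new $(U,V)$ from the normal law with correlation $\rho'$, conditioned on the region that defines the unit's group under the fitted indices. Make this draw independently of the outcomes. The group probabilities equal the normal probabilities of these regions, so Assumption 1 holds. Assumption 2 holds with $\psi=0$, trend $m'$ and effect $\tau'$. The law of the data is unchanged.

*Part 4.* For any $p'\in(F_2,1)$ and $\rho'\in(-1,1)$, there is a unique $(a',b')$ matching $F_1$ and $F_2$. Equations (A.4) and (6) can then be solved for the remaining parameters.

If $\psi=0$ and $\tau\ne0$, changing $p$ changes $\tau$ by (6).

If $\psi\ne0$, keep $p$ and change $\rho$. By part 3 of Theorem 1, the two zeros of $F-\tilde F$ are simple and there are no others. So $\Lambda-\tilde\Lambda$ has opposite signs at $z_1$ and $z_2$. If $\mu$ were unchanged, (A.4) would make $\Lambda/\tilde\Lambda$ equal at these two points, which is impossible. Hence $\mu$ changes, and so does $\tau$. ∎
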